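# Critical Hölder Exponents for Second-Order Necessary Conditions and Exterior Point Methods

Claude

*Autonomous unpublished manuscript*

We determine how far the $C^{1,1}$ hypothesis can be weakened, in the Hölder scale, in the Fritz John second-order necessary condition for problems with finitely many constraints. The condition is stated with the generalized second-order directional derivative of the Lagrangian. It holds for all $C^{1,\alpha}$ problems, at all local minima whose multiplier cone has dimension $k$, if and only if $\alpha>\alpha_k$. Here
$$\sqrt2-1=\alpha_1=\alpha_2<\alpha_3<\alpha_4<\cdots$$
are explicit algebraic numbers that increase to $1/2$. The same exponents are critical for the exterior point method when inf-compact penalty functions are minimized globally. When they are minimized only locally, the second-order convergence theorem fails for every concave modulus of continuity of the gradients that is weaker than Lipschitz.

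## 1. Introduction

Second-order necessary conditions in nonlinear programming do not require two derivatives. Hiriart-Urruty *et al.* [8] proved them for $C^{1,1}$ data by means of a generalized Hessian. Yang [14], extending work of Auslender [2], showed that under linear independence they also hold at limit points of an exterior point method. Recent refinements, such as those of An and Tuyen [1], weaken the constraint qualification and keep the Lipschitz continuity of the gradients. For $C^1$ data, conditions of other kinds are known. They use approximate Hessians [10, 11], supplemented by recession matrices in the unbounded case [12], or they assume that certain second-order directional derivatives of the data exist [6].

The conditions of [8, 14] can be written with a directional derivative that is defined for every $C^1$ function. Our aim is to find the least smoothness under which they remain true.

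At a local minimum, the answer depends on the dimension $k$ of the cone of Fritz John multipliers. The condition is valid for $C^{1,\alpha}$ data exactly when $\alpha$ exceeds the number $\alpha_k$ given below.

| $k$ | Equation for $\alpha_k$ | Approximate values |
|---|---|---|
| $1,2$ | $(1+\alpha)^2=2$ | $0.414$ |
| $3,4$ | $k^k\alpha^k(1+\alpha)^{k-1}=(k-1)^{k-1}$ | $0.419,\ 0.435$ |
| $\ge5$ | $(1-\alpha)^{k-1}=\alpha^{k-2}$ | $0.450,\ 0.461,\ \ldots\to 1/2$ |

In particular, the exact range is $\alpha>\sqrt2-1$ under linear independence, and $\alpha\ge1/2$ when nothing is assumed about the multipliers. The positive result needs no constraint qualification and no finiteness of any second-order derivative. The counterexamples have three variables and satisfy the Mangasarian–Fromovitz condition. To our knowledge, neither these exponents nor their dependence on the multipliers has appeared before.

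For limits of local minima of penalty functions the answer is different. We show that the Lipschitz modulus in the convergence theorem of [14], and in the chain rule on which it rests, cannot be replaced by any weaker concave modulus.

Section 2 states the second-order condition and defines the exponents. Section 3 constructs the counterexamples at $\alpha=\alpha_k$. Section 4 states the matching positive theorem and treats exterior point methods. The positive theorem is proved in Section 5.

## 2. A Second-Order Condition for $C^1$ Data

A function is $C^{1,\alpha}$, $0<\alpha\le1$, if its gradient is $\alpha$-Hölder on bounded sets. Throughout,
$$\beta=1+\alpha,$$
and $C$ denotes a positive constant that may change from line to line. For a $C^1$ function $F$, put
$$F^{\circ\circ}(a;u,u)=\limsup_{x\to a,\ t\downarrow0}\frac{\langle\nabla F(x+tu)-\nabla F(x),u\rangle}{t}\in[-\infty,+\infty];\tag{2.1}$$
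see Cominetti and Correa [4] and [14, (2.2)]. We use two properties.

1. If $F$ is $C^{1,1}$, then (2.1) is the maximum of $\langle Mu,u\rangle$ over the generalized Hessian $\partial^2F(a)$ of [8].
2. If $F^{\circ\circ}(a;u,u)<0$, there are $c,r>0$ such that $t\mapsto F(a+y+tu)+ct^2$ is concave on $[-r,r]$ whenever $|y|\le r$. Indeed, by (2.1) its derivative is nonincreasing.

Consider the problem in $\mathbb R^N$
$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i=1,\dots,m,\qquad h_j(x)=0,\ j=1,\dots,l,$$
with $C^1$ data. For $\lambda=(\lambda_0,\dots,\lambda_m,\mu_1,\dots,\mu_l)$, let
$$L_\lambda=\lambda_0f+\sum_{i=1}^m\lambda_ig_i+\sum_{j=1}^l\mu_jh_j .$$
At a feasible point $a$, with active set $I(a)$, the multiplier cone and the critical cone are
$$\Lambda(a)=\{\lambda:\ \lambda_0,\dots,\lambda_m\ge0,\ \ \lambda_ig_i(a)=0\ (i\ge1),\ \ \nabla L_\lambda(a)=0\},$$
$$K(a)=\{u:\ \langle\nabla f(a),u\rangle\le0,\ \ \langle\nabla g_i(a),u\rangle\le0\ (i\in I(a)),\ \ \langle\nabla h_j(a),u\rangle=0\ \forall j\}.$$
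Let $\Phi(a)$ be the subspace orthogonal to the gradients of all active constraints, and let
$$k(a)=\dim\operatorname{span}\Lambda(a).$$

At a local minimum, $k(a)\ge1$ by the Fritz John theorem [13], and $k(a)=1$ if the active gradients are linearly independent. Under the Mangasarian–Fromovitz condition, $k(a)-1$ is the dimension of the polytope of Kuhn–Tucker multipliers.

The second-order condition at $a$ is the following.

> **(S)** For every $u\in K(a)$ there is a nonzero $\lambda\in\Lambda(a)$ with $L_\lambda^{\circ\circ}(a;u,u)\ge0$.

For $C^2$ data this is the classical condition; see Ben-Tal [3]. For $C^{1,1}$ data and linearly independent active gradients, property 1 and the sum rule show that (S) implies the condition [14, (4.3)]. The latter concerns only $u\in\Phi(a)$ and differentiates the terms of $L_\lambda$ separately. The problems of Theorems 3.1 and 4.3 violate that weaker form as well.

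For $k\ge1$ and $0<\alpha\le1$, define
$$\Psi_k(\alpha)=\min_{q\ge1}\ \alpha\left[(1+\alpha)q+\max\{\alpha,q^{1-k}\}\right].\tag{2.2}$$
The minimum is attained in $[1,2]$. Hence $\Psi_k$ is continuous and strictly increasing, with $\Psi_k(0+)=0$ and $\Psi_k(1)=3$. The *critical exponent* $\alpha_k$ is the solution of $\Psi_k(\alpha)=1$.

**Lemma 2.1.** *We have $\sqrt2-1=\alpha_1=\alpha_2<\alpha_3<\cdots<1/2$ and $\alpha_k\to1/2$. If $k\ge3$ and $\alpha=\alpha_k$, there is $q>1$ such that*
$$v:=q^{1-k}\ge\alpha,\qquad \alpha(\beta q+v)=1.\tag{2.3}$$

*Proof.* For $k\le2$ the bracket in (2.2) increases with $q$, so $\Psi_k(\alpha)=\alpha(2+\alpha)$.

Let $k\ge3$ and $\alpha<1$. The bracket has derivative $2+\alpha-k<0$ at $q=1$, and it increases strictly once $q^{1-k}\le\alpha$. Thus a minimizer satisfies $q>1$ and $q^{1-k}\ge\alpha$. This gives (2.3), and also
$$\alpha(1+2\alpha)<\Psi_k(\alpha)<\alpha(2+\alpha).$$
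Replacing the minimizer $q$ by $q^{(k-1)/k}$ shows that $\Psi_{k+1}(\alpha)<\Psi_k(\alpha)$. The choice $q=\alpha^{-1/(k-1)}$ shows that $\Psi_k(\alpha)\to\alpha(1+2\alpha)$. The assertions follow. ∎

To obtain the table, note that for $k\ge3$ the minimizer is the smaller of $((k-1)/\beta)^{1/k}$ and $\alpha^{-1/(k-1)}$. In the first case (2.3) gives $v=1/(k\alpha)$, the second equation of the table, and $k\alpha^2\le1$. In the second case it gives $q=(1-\alpha)/\alpha$, the third equation, and $k\alpha^2\ge1$. By Lemma 2.1, the first case occurs for $k=3,4$ and the second for $k\ge6$. For $k=5$ the second equation has no root in $(0,5^{-1/2}]$, so the second case occurs.

## 3. Counterexamples with Hölder Gradients

The first exponent is visible in a simple problem.

**Example 3.1.** Consider
$$\min\ 2|y|^{\sqrt2}-x^2\quad\text{s.t.}\quad y-|x|^{\sqrt2}=0 .$$
The data are $C^{1,\sqrt2-1}$ and the constraint gradient never vanishes. On the feasible curve the objective $f$ equals $x^2$, so the origin is the unique solution. The multiplier of the constraint is zero, $e_1\in\Phi(0)$, and $f^{\circ\circ}(0;e_1,e_1)=-2$.

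With several multipliers, smoother examples exist, because different constraints can enforce optimality at different distances from the solution.

**Theorem 3.1.** *For every $k\ge1$ there is a problem* (P) *in $\mathbb R^3$ with $C^{1,\alpha_k}$ data such that the origin is a strict local minimum, the Mangasarian–Fromovitz condition holds there, $k(0)=k$, and $e_1\in\Phi(0)\cap K(0)$, but*
$$L_\lambda^{\circ\circ}(0;e_1,e_1)\le-2\lambda_0<0\qquad\text{for all nonzero }\lambda\in\Lambda(0).$$

*Proof.* Let $\alpha=\alpha_k$. We shall find $B,r_0>0$ and $C^{1,\alpha}$ functions $F_1,\dots,F_k$ on $\mathbb R^2$ such that

(a) $F_j(0)=0$ and $\nabla F_j(0)=0$;

(b) $F_j(x,y)+x^2$ is concave in $x$ for each $y$;

(c) $\max_jF_j(x,Bx|x|^\alpha)\ge x^2$ for $|x|\le r_0$.

Given these, consider
$$\min z\quad\text{s.t.}\quad F_j(x,y)-z\le0,\ j=1,\dots,k,\qquad y-Bx|x|^\alpha=0.\tag{3.1}$$
By (c), the origin is a strict local minimum. By (a), the vector $e_3$ verifies the Mangasarian–Fromovitz condition, $e_1\in\Phi(0)\cap K(0)$, and
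$$\Lambda(0)=\{\lambda:\ \lambda_1,\dots,\lambda_k\ge0,\ \ \lambda_0=\lambda_1+\dots+\lambda_k,\ \ \mu=0\}.$$
For these multipliers $L_\lambda=\sum_j\lambda_jF_j$, so (b) gives the conclusion.

For $k\le2$, take $F_j=2|y|^{\sqrt2}-x^2$ and $B=r_0=1$. Now let $k\ge3$, and take $q,v$ from (2.3). We use lacunary sums of rescaled copies of one function, as in the classical construction of Weierstrass.

(i) *Construction.* Let $\chi$ be a smooth, odd, nondecreasing function that equals $s$ on $[-1,1]$ and is constant on $[2,\infty)$. Define a convex $C^{1,1}$ function $\zeta$ by $\zeta(0)=\zeta'(0)=0$ and
$$\zeta''(s)=\|\chi\|_\infty\|\chi''\|_\infty\ \text{ for }1<|s|<2,\qquad \zeta''(s)=0\ \text{ a.e. elsewhere}.$$
Then $H(s,t)=\chi(s)\chi(t)-\zeta(s)$ is concave in $s$. Moreover, for some $D>0$,
$$H(s,t)=st\ \text{ on }[-1,1]^2,\qquad |H(s,t)|\le D|s|\ \text{ on }\mathbb R^2.\tag{3.2}$$

Put $B=2D+2$ and, for $n\ge0$,
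$$r_n=r_0^{\,q^n},\qquad \eta_n=r_n^{(1+v)/\beta}.$$
Since $\alpha\le v<1$ and $\beta^2>2$, we have $1\le(1+v)/\beta<\beta$. We can therefore choose $r_0\in(0,1)$ so small that, for all $n$,
$$r_{n+1}\le r_n/2,\qquad \eta_{n+1}\le\eta_n/2,\qquad Br_n^\beta\le\eta_n\le r_n.\tag{3.3}$$
The equalities $\alpha(1+v)-\beta=-\alpha\beta q$ and $vq^k=q$, which follow from (2.3), give
$$\frac{\eta_n^\alpha}{r_n}=r_{n+1}^{-\alpha},\qquad \frac{\eta_{n+k}^\beta}{r_{n+k}}=r_{n+k}^{\,v}=r_{n+1}.\tag{3.4}$$
Define
$$P_n(x,y)=\eta_n^\beta H\!\left(\frac x{r_n},\frac y{\eta_n}\right),\qquad F_j(x,y)=-x^2+\sum_{n\equiv j\ (\mathrm{mod}\ k)}P_n(x,y).$$

(ii) *Regularity.* Recall that $\eta_n\le r_n$. The gradient of $\eta_n^\beta\chi(x/r_n)\chi(y/\eta_n)$ is bounded by $C\eta_n^\alpha$ and has Lipschitz constant at most $C\eta_n^{\alpha-1}$. For $\eta_n^\beta\zeta(x/r_n)$ the corresponding bounds are $Cr_n^\alpha$ and $Cr_n^{\alpha-1}$.

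For any positive sequence with $d_{n+1}\le d_n/2$, splitting the sum according to whether $d_n\le\delta$ gives
$$\sum_n\min\{d_n^\alpha,\ \delta d_n^{\alpha-1}\}\le C\delta^\alpha\qquad(\delta>0).$$
Thus the series of gradients converges uniformly and its sum is $\alpha$-Hölder. Each $P_n$ is concave in $x$ and vanishes with its gradient at the origin. Hence $F_j$ is $C^{1,\alpha}$ and satisfies (a) and (b).

(iii) *Proof of* (c). Let $r_{n+1}<|x|\le r_n$ and $y=Bx|x|^\alpha$, and choose $j\equiv n\pmod k$. By (3.3), $|y|\le\eta_n$. So for every $i\le n$, (3.2) and (3.4) yield
$$P_i(x,y)=Br_{i+1}^{-\alpha}|x|^{2+\alpha}\ge0 .$$
In particular $P_n(x,y)\ge Bx^2$. All remaining indices in $F_j$ are at least $n+k$, and (3.2)–(3.4) give
$$\sum_{i\ge n+k}|P_i(x,y)|\le D|x|\sum_{i\ge n+k}r_{i-k+1}\le2D|x|\,r_{n+1}\le2Dx^2 .$$
Therefore $F_j(x,y)\ge(B-1-2D)x^2=x^2$. ∎

The equality constraint is not what makes (S) fail. Replace it by $x\ge0$ and $y\ge Bx|x|^\alpha$. For $0\le x\le r_n$ the terms $P_i$ with $i\le n$ are nondecreasing in $y$, and the bound on the other terms holds for all $y$. The case $k\le2$ is immediate. So the origin remains a local minimum, with the same Lagrangians and with $e_1\in K(0)$.

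## 4. Necessary Conditions and Exterior Point Methods

The next theorem shows that the exponents in Theorem 3.1 are the largest possible. Its proof is given in the Appendix.

**Theorem 4.1.** *Let $a$ be a local minimum of* (P), *and let the data be $C^{1,\alpha}$ near $a$ with $\alpha_{k(a)}<\alpha\le1$. Then* (S) *holds at $a$. In particular,* (S) *holds if $\alpha\ge1/2$, or if $\alpha>\sqrt2-1$ and the active gradients are linearly independent.*

The exterior point method of [14] uses the functions
$$\phi_n=f+\rho_n\sum_{i=1}^m[\max\{g_i,0\}]^p+\gamma_n\sum_{j=1}^l|h_j|^p,\qquad p\ge2,$$
where $\rho_n,\gamma_n$ are positive and increase to infinity. We first suppose that they are minimized globally.

**Theorem 4.2.** *Let* (P) *be feasible with $C^{1,\alpha}$ data, let $\phi_0$ be inf-compact, and let $a_n$ be a global minimum of $\phi_n$. Then $\{a_n\}$ is bounded, and every limit point $a$ with $\alpha>\alpha_{k(a)}$ satisfies* (S). *For each $k$ there is such a problem with $\alpha=\alpha_k$ for which $a_n$ converges to a point $a$ with $k(a)=k$ at which* (S) *fails.*

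*Proof.* We recall the standard argument [5]. For any feasible $b$,
$$f(a_n)\le\phi_0(a_n)\le\phi_n(a_n)\le f(b).$$
So the sequence is bounded, the constraint violations tend to zero, and every limit point solves (P). Theorem 4.1 now applies.

For the last assertion, add the constraint $x^2+y^2+z^2\le r_0^2$ to (3.1). It is inactive at the origin. It makes $\phi_0$ inf-compact and makes the origin the unique solution. ∎

In [14, Theorem 4.2], it is enough that $a_n$ be a local minimum of $\phi_n$ with $\phi_n(a_n)\le f(b)$ for a fixed feasible $b$. That theorem assumes $C^{1,1}$ data, linear independence at all feasible points, and inf-compactness of $\phi_0$. We now show that its smoothness assumption is sharp.

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Call $F$ a $C^{1,\omega}$ function if $|\nabla F(x)-\nabla F(x')|\le C\omega(|x-x'|)$ on each bounded set.

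**Theorem 4.3.** *Suppose that $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a problem $\min\{f:h=0\}$ in $\mathbb R^3$ with $C^{1,\omega}$ data and with the following properties.*

1. *$f$ is inf-compact, $\nabla h$ never vanishes, and the origin is feasible.*
2. *For every choice of $p$ and $\{\gamma_n\}$, there are local minima $a_n$ of $\phi_n$ with $\phi_n(a_n)\le f(0)$ and $a_n\to0$.*
3. *The Kuhn–Tucker multiplier at the origin is zero, $e_1\in\Phi(0)$, and $f^{\circ\circ}(0;e_1,e_1)=-2$.*

*Either one of $f$ and $h$ can be required to be $C^\infty$.*

*Proof.* For $i\ge1$ let $\xi_i=4^{-i}$ and $A_i=5\xi_i^{-3}$. Choose $\delta_i\in(0,\xi_i^2]$ with
$$A_i\delta_i\le2^{-i}\min\{1,\omega(\delta_i)\}.$$
Let $\vartheta:\mathbb R^2\to[0,1]$ be smooth and supported in the open unit disc, with $\vartheta(0)=1$. Put
$$\psi(s,t)=-\sum_{i\ge1}A_i\delta_i^2\,\vartheta\!\left(\frac{s-\xi_i}{\delta_i},\frac t{\delta_i}\right).$$
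Over a distance $d$, the gradient of the $i$th term changes by at most $CA_i\min\{d,\delta_i\}$. By concavity and monotonicity of $\omega$, this is at most $C2^{-i}\omega(d)$. So $\psi$ is bounded and $C^{1,\omega}$, with $\psi(0)=0$ and $\nabla\psi(0)=0$. The strips $|s-\xi_i|\le\delta_i$ are disjoint, and $|\psi|\le\delta_i$ on the $i$th strip.

Let $\kappa$ be a smooth function on $\mathbb R^3$ that vanishes on the unit ball and equals $(x^2+y^2+z^2)^2$ outside a larger ball. Take either of the pairs
$$f=-x^2+yz+\kappa,\qquad h=z-\psi(y,x),\tag{4.1}$$
$$f=-x^2+\psi(y,z)+\kappa,\qquad h=z-xy.\tag{4.2}$$
Properties 1 and 3 of the statement are immediate. To prove the remaining one, consider the boxes
$$Q_i=\{|x|\le2\delta_i/\xi_i,\ \ |y-\xi_i|\le\delta_i,\ \ |z|\le\xi_i\}.$$
They lie in the unit ball and shrink to the origin.

Feasible points of $Q_i$ have $|z|<\xi_i$. A feasible boundary point therefore has $|y-\xi_i|=\delta_i$ or $|x|=2\delta_i/\xi_i$. In the latter case $|x|\ge\delta_i$ and $|xy|\ge\delta_i$. In both cases the term $\psi$ in (4.1) or (4.2) vanishes, and
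$$f=-x^2\ge-4\delta_i^2/\xi_i^2 .$$
On the other hand, the feasible point of $Q_i$ with $x=0$, $y=\xi_i$ has $f\le-5\delta_i^2/\xi_i^2$.

It follows that, for $n\ge N_i$ say, the minima of $\phi_n$ over $Q_i$ are interior. Otherwise a sequence of such minima would converge to a feasible boundary point with $f\le-5\delta_i^2/\xi_i^2$. Take $N_i$ strictly increasing, and let $a_n$ minimize $\phi_n$ over $Q_i$ for $N_i\le n<N_{i+1}$. For $n<N_1$, take a global minimum. These points have the required properties. ∎

The same construction shows that the chain rule [14, (3.2)] cannot be extended to $C^{1,\omega}$ outer functions, even for a polynomial inner map. Take $f$ from (4.2) and $g(x,y)=(x,y,xy)$. Since $\nabla f(0)=0$, the rule would give
$$(f\circ g)^{\circ\circ}(0;e_1,e_1)\le f^{\circ\circ}(0;e_1,e_1)=-2 .$$
Then $f\circ g$ would be strictly concave in $x$ near the origin. But the estimates on $Q_i$ show that it has local minima converging to the origin.

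## 5. Appendix: Proof of Theorem 4.1

Assume that $a=0$ and $f(0)=0$, and discard the inactive constraints. Fix $u\in K(0)$ and write $k=k(0)$.

If the gradients $\nabla h_j(0)$ are dependent, then $\Lambda(0)$ contains a pair $\pm\lambda\ne0$. By (2.1), $L_\lambda^{\circ\circ}(0;u,u)$ and $L_{-\lambda}^{\circ\circ}(0;u,u)$ cannot both be negative, so (S) holds.

We may therefore assume that these gradients are independent. Let $e=(1,\dots,1,0,\dots,0)\in\mathbb R^{1+m}\times\mathbb R^l$. Then $\langle\lambda,e\rangle>0$ for every nonzero $\lambda\in\Lambda(0)$. So the polyhedral cone $\Lambda(0)\neq\{0\}$ is generated by finitely many vectors $\lambda^\nu$ with $\langle\lambda^\nu,e\rangle=1$. Write $L_\nu=L_{\lambda^\nu}$, and note that $L_\nu(0)=0$ and $\nabla L_\nu(0)=0$.

The first lemma is a quantitative form of the fixed point proof of the multiplier rule; compare Halkin [7]. It uses the following consequence of Hoffman's theorem [9]: for a fixed matrix $A$, the nonempty polyhedra $\{y:Ay\le b\}$ are Lipschitz in $b$ for the Hausdorff distance.

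**Lemma 5.1.** *There is $C_0$ such that, for every small $t>0$, some $y$ with $|y|\le C_0t^\beta$ satisfies $\max_\nu L_\nu(tu+y)\ge0$.*

*Proof.* Let $G=(f,g_1,\dots,g_m,h_1,\dots,h_l)$, let $J$ be its Jacobian at $0$, and put $R(x)=G(x)-Jx$. Near $0$,
$$|R(x)|\le C|x|^\beta,\qquad \langle\lambda^\nu,R(x)\rangle=L_\nu(x).$$
Let $Q=\mathbb R_-^{1+m}\times\{0\}$. The cone $Q+\operatorname{range}J$ is polyhedral and its polar is $\Lambda(0)$. With $M(z)=\max_\nu\langle\lambda^\nu,z\rangle$, the vector $z-M(z)e$ therefore belongs to this cone for every $z$. Hence the polyhedron
$$\{y:\ Jy+z-M(z)e\in Q\}$$
is nonempty. Let $Y(z)$ be its element of least norm. By Hoffman's theorem $|Y(z)|$ is Lipschitz in $z$, and $Y(0)=0$. Since the polyhedron has a closed graph in $z$ and its element of least norm is unique, $Y$ is continuous.

For small $t$, the map $y\mapsto Y(R(tu+y))$ sends the ball $|y|\le t$ into the ball $|y|\le C_0t^\beta\le t$. By Brouwer's theorem it has a fixed point $y$. Put $x=tu+y$. Since $Ju\in Q$,
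$$G(x)-M(R(x))e=tJu+\bigl[Jy+R(x)-M(R(x))e\bigr]\in Q .$$
If $M(R(x))<0$, then $x$ is feasible and $f(x)<0$, which is impossible for small $t$. Thus $\max_\nu L_\nu(x)=M(R(x))\ge0$. ∎

Lemma 5.1 gives $\max_\nu L_\nu(tu)\ge-Ct^{1+2\alpha}$, which settles the case $\alpha>1/2$. To go further, we use concavity on the lines parallel to $u$ to control the whole gradient. Estimate (5.3) below is a one-sided interpolation inequality of Landau's type.

**Lemma 5.2.** *Let $\alpha>\sqrt2-1$, and let $F$ be $C^{1,\alpha}$ near $0$ with $F(0)=0$, $\nabla F(0)=0$ and $F^{\circ\circ}(0;u,u)<0$. There is an integer $s_*$ such that*
$$W(s)=-\log_2\bigl(-2^sF(2^{-s}u)\bigr)$$
*is defined and nondecreasing for integers $s\ge s_*$, and*
$$\alpha s-C\le W(s)\le s+C.\tag{5.1}$$
*Suppose further that $s$ is large and that $F(2^{-s}u+y)\ge0$ for some $|y|\le C_02^{-\beta s}$. Then there is an integer $\sigma\in[s_*,s)$ with*
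$$\sigma\ge\beta^2s-\beta W(s)+\alpha W(\sigma)-C\log s.\tag{5.2}$$
*The constants do not depend on $s$.*

*Proof.* Put $w(t)=-F(tu)/t$ and $b(t)=\nabla F(tu)/t$. By property 2 of Section 2, $w$ is nondecreasing and $w(t)\ge ct$ for small $t>0$. We also have
$$|F(x+y)-F(x)-\langle\nabla F(x),y\rangle|\le C|y|^\beta$$
for small $x,y$. In particular $w(t)\le Ct^\alpha$. Since $W(s)=-\log_2w(2^{-s})$, the first assertions follow.

For small $t$ and $y'$, concavity gives
$$F(y')+F(tu+y')\le2F(tu/2+y').$$
Expanding the three terms in $y'$ and using $F(tu/2)\le0$, we get
$$t\langle b(t)-b(t/2),y'\rangle\le tw(t)+C|y'|^\beta .$$
Maximizing the left side over $|y'|=(tw(t))^{1/\beta}$ yields
$$|b(t)-b(t/2)|\le C\bigl(w(t)^\alpha/t\bigr)^{1/\beta}.\tag{5.3}$$

Choose $s_*$ so that all this holds for $t\le2^{-s_*}$. Let $\sigma$ maximize $\sigma-\alpha W(\sigma)$ over the integers of $[s_*,s)$. Summing (5.3) over dyadic values of $t$ gives
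$$|b(2^{-s})|\le C+Cs\,2^{(\sigma-\alpha W(\sigma))/\beta}.$$
Now let $t=2^{-s}$ and let $y$ be as in the statement. From
$$0\le F(tu+y)\le-tw(t)+t|b(t)||y|+C|y|^\beta$$
we obtain
$$w(t)\le Cs\,t^\beta\,2^{(\sigma-\alpha W(\sigma))/\beta}+Ct^\beta+Ct^{\beta^2-1}.$$
Since $\beta^2>2$ and $w(t)\ge ct$, the last two terms together are at most $w(t)/2$ for large $s$. Taking logarithms gives (5.2). ∎

*Proof of Theorem 4.1.* Suppose that $L_\nu^{\circ\circ}(0;u,u)<0$ for every $\nu$. Since $\alpha>\alpha_k\ge\sqrt2-1$, Lemma 5.2 applies to each $L_\nu$ and defines functions $W_\nu$. We shall show that $\Psi_k(\alpha)\le1$.

(i) *A chain of scales.* By the two lemmas, for each large $s$ there are $\nu$ and $\sigma<s$ such that (5.2) holds for $W_\nu$. By (5.1), $\sigma\ge\alpha\beta s-C\log s$, so $\sigma$ is also large.

Fix an integer $T\ge1$. Starting from $s_0=s$, repeat this step $T$ times. We obtain $s_0>s_1>\dots>s_T$ and indices $\nu_0,\dots,\nu_{T-1}$. Let $s\to\infty$ along a subsequence on which the indices are constant and the limits
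$$\tau_i=\lim\frac{s_i}s,\qquad V_\nu^i=\lim\frac{W_\nu(s_i)}s$$
exist for all $i$ and $\nu$. Then
$$1=\tau_0\ge\dots\ge\tau_T>0,\qquad \alpha\tau_i\le V_\nu^i\le\tau_i,\qquad V_\nu^{i+1}\le V_\nu^i.\tag{5.4}$$
For $0\le i<T$, put
$$U_i=V_{\nu_i}^i,\qquad U_i'=V_{\nu_i}^{i+1},\qquad q_i=\frac{\tau_i}{\tau_{i+1}}\ge1,\qquad d_i=\frac{U_i'}{U_i}\in(0,1].$$
In the limit, (5.2) becomes
$$\tau_{i+1}\ge\beta^2\tau_i-\beta U_i+\alpha U_i'=\beta^2\tau_i-(\beta-\alpha d_i)U_i .$$
Use $U_i\le\tau_i$ in both expressions, and $U_i'\ge\alpha\tau_{i+1}$ in the first. Since $\beta^2-\beta=\alpha\beta$, we get
$$1\ge\alpha\beta q_i+\alpha^2,\qquad 1\ge\alpha\beta q_i+\alpha d_iq_i.\tag{5.5}$$

(ii) *A dimension count.* For $\theta>0$, let
$$E_i(\theta)=\operatorname{span}\{\lambda^\nu:\ V_\nu^i\ge\theta\}.$$
We claim that $\lambda^\nu\in E_i(\theta)$ only if $V_\nu^i\ge\theta$. Indeed, suppose that $\lambda^\nu=\sum_{j\in S}c_j\lambda^j$, where $V_j^i\ge\theta$ for $j\in S$. Then $L_\nu=\sum_{j\in S}c_jL_j$, and hence
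$$2^{-W_\nu(s_i)}\le\sum_{j\in S}|c_j|\,2^{-W_j(s_i)}.$$
Taking logarithms, dividing by $s$ and passing to the limit gives $V_\nu^i\ge\min_{j\in S}V_j^i\ge\theta$.

By (5.4), $E_0(\theta)\supseteq E_1(\theta)\supseteq\dots\supseteq E_T(\theta)$. If $U_i'<\theta\le U_i$, the claim shows that $\lambda^{\nu_i}$ lies in $E_i(\theta)$ but not in $E_{i+1}(\theta)$. Since $\dim E_0(\theta)\le k$, each $\theta$ belongs to at most $k$ of the intervals $(U_i',U_i]$.

All these intervals lie in $[\alpha\tau_T,1]$. Integrating their indicator functions against $d\theta/\theta$ gives $\sum_i\log(1/d_i)\le k\log(1/(\alpha\tau_T))$, that is,
$$\prod_{i=0}^{T-1}d_i\ge(\alpha\tau_T)^k.\tag{5.6}$$

(iii) *Averaging.* Let $q=\tau_T^{-1/T}\ge1$ be the geometric mean of the $q_i$. By (5.6), the geometric mean of the $d_iq_i$ is at least $\alpha^{k/T}q^{1-k}$. Average (5.5) over $i$ and apply the inequality of the arithmetic and geometric means. This gives
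$$1\ge\alpha\beta q+\alpha^2,\qquad 1\ge\alpha\beta q+\alpha^{1+k/T}q^{1-k}.$$
Consequently
$$1\ge\alpha^{k/T}\,\alpha\left[\beta q+\max\{\alpha,q^{1-k}\}\right]\ge\alpha^{k/T}\,\Psi_k(\alpha).$$
Letting $T\to\infty$, we obtain $\Psi_k(\alpha)\le1$, which contradicts $\alpha>\alpha_k$. Hence $L_\nu^{\circ\circ}(0;u,u)\ge0$ for some $\nu$. The two special cases follow from Lemma 2.1. ∎
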